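# The Anytime Rate of Learning via Dual Losses under Reshuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured predictors based on linear programming relaxations can be trained by alternating a few message passing sweeps with a stochastic gradient step. This is the DLPW algorithm of Meshi et al. (2010), who left its convergence rate open. We determine the last-iterate rate when the data are reshuffled in every epoch, the step size is $1/t$, the number of sweeps is fixed, and the inverse temperature of the soft-max follows a predetermined nondecreasing schedule. For each number of sweeps we construct a training set with two examples on which no such schedule achieves expected objective error $o(k^{-4/5})$ after $k$ epochs. Conversely, one schedule achieves $O(k^{-4/5})$ on every pairwise model whose optimum lies strictly inside the projection ball, with constants that depend on the instance. If the number of epochs is known in advance, the upper bound improves to $O(\log k/k)$.

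## 1. Introduction

Training a structured predictor usually requires solving one inference problem per gradient step. When inference is a linear programming (LP) relaxation, this dominates the cost. Meshi et al. (2010) proposed to keep LP dual variables for every example and to improve them only slightly before each step. Their convergence analysis is asymptotic. They remark that fully optimizing the dual variables gives accuracy $\epsilon$ in $O(1/\epsilon)$ steps, and they ask for a rate for the interleaved method.

Their method can be run with a soft-max of inverse temperature $K$. Smoothing perturbs the objective by $O(1/K)$, so one expects that $K$ must grow. The question is how fast it can grow before the messages fail to follow the weights.

We answer this question for random reshuffling. In epoch $k$, shuffling makes the weights seen by an example fluctuate by about $1/k$. The messages lag behind, so neighboring beliefs disagree by about $K/k$. The disagreement cancels over time to first order, but its second-order part can have a fixed sign. That part displaces the weights by about $(K/k)^2$, which suggests an objective error of

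$$\frac1K+\Big(\frac Kk\Big)^4 .$$

The two terms balance at $K=k^{4/5}$.

We prove matching lower and upper bounds that confirm this exponent. The lower bound uses one edge and three labels, so the relaxation is tight. It covers every predetermined nondecreasing schedule, including the hard max. The upper bound allows loops, fractional solutions and degenerate LPs. We also show that the barrier is specific to *anytime* schedules, which do not know when training will stop.

## 2. Problem Formulation

We are given $n$ examples on a graph with finite label sets. A *region* is a node or an edge, and a *state* is an assignment to a region. The loss-augmented scores of the states of example $m$ form a vector $\theta_m(w)=\theta_m(0)+\Phi_m w$, where $\theta_m(0)$ is the label loss.

A *belief vector* $\mu$ contains one distribution per region. The local polytope $\mathcal M_L$ consists of the belief vectors satisfying the marginalization constraints $A\mu=0$. We write $A_i$ for the rows that enforce agreement at node $i$. The training objective is

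$$F(w)=\frac12\|w\|^2+\frac Cn\sum_m\max_{\mu\in\mathcal M_L}\mu\cdot\theta_m(w), \tag{1}$$

and its minimizer is $w^*$.

Messages $\delta_m$ turn the scores into $\vartheta=\theta_m(w)+A^\top\delta_m$. The dual loss is the sum of the regional maxima of $\vartheta$. Its soft-max version is $G(K\vartheta)/K$, where

$$G(x)=\sum_{\text{regions }r}\log\sum_{y_r}e^{x_r(y_r)} .$$

The beliefs at $x=K\vartheta$ are $\mu(x)=\nabla G(x)$. The update at node $i$ (Eq. 11 of Meshi et al., with soft-max) minimizes $G$ over $x+\operatorname{range}(A_i^\top)$, and so makes $A_i\mu=0$. A *sweep* updates the nodes in increasing order. When $K=\infty$ the updates use the max, and the beliefs are any distributions on the regional maximizers.

> **Algorithm 1** DLPW with $R$ sweeps and schedule $(K_k)$
>
> Start from $w=0$, $\delta=0$, $t=0$. In epoch $k=1,2,\dots$, visit every example $m$ once, in some order:
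> 1. Increase $t$ by one and run $R$ sweeps on $\delta_m$ with $K=K_k$. Let $\mu$ be the resulting beliefs.
> 2. Set $w\leftarrow w-\frac1t\,(w+C\,\Phi_m^\top\mu)$.
> 3. Project $w$ onto the ball of radius $\sqrt C$.

*Random reshuffling* means that the orders are independent and uniform. We write $w_k$ for the weights at the start of epoch $k$, and $\mathrm{Err}_k=F(w_k)-F(w^*)$.

## 3. The Rate of Optimization via Dual Losses

**Theorem 1.** For every $R\ge1$ there is a training set with $n=2$, $C=1$, three labels per node, a single edge and normalized Hamming loss, with the following property. Run Algorithm 1 with random reshuffling and any deterministic nondecreasing schedule $K_k\in(0,\infty]$. If $\mathbb E\,\mathrm{Err}_k=o(k^{-b})$ for some $b\in(0,1)$, then

$$K_k/k^{b}\to\infty\qquad\text{and}\qquad K_k/k^{1-b/4}\to0 .$$

In particular, every such schedule has $\limsup_k k^{4/5}\,\mathbb E\,\mathrm{Err}_k>0$.

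**Theorem 2.** Fix $R\geq1$ and a training set. Assume that $\|w^*\|<\sqrt C$ or that the projection is omitted. The following bounds hold uniformly over the orders used in the epochs, with constants depending on the training set, $C$, $R$ and $a$.

(a) If $K_k=k^a$ with $0<a<1$, then $\mathrm{Err}_k=O(k^{-a}+k^{-4(1-a)})$.

(b) Given a horizon $N$, take $K_k=k^{3/4}$ for $k<N-\lceil\sqrt N\rceil$ and $K_k=N/\log N$ afterwards. Then $\mathrm{Err}_N=O(\log N/N)$.

Under reshuffling, the exponent $\min\{a,4(1-a)\}$ is therefore sharp for every $a$, and its maximum $4/5$ is optimal among the schedules of Theorem 1. With normalized Hamming loss, $\|w^*\|<\sqrt C$ holds whenever the loss at $w^*$ is positive, because $F(w^*)+\frac12\|w^*\|^2\le F(0)\le C$.

The rest of this section proves Theorem 1. Theorem 2 is proved in Appendix A.

### 3.1. The training set

Put $s=10^{-4}$, $\rho=4^{-R}$, $\kappa=\rho s/8$ and $M=60/\kappa$. The graph has $d$ nodes and the single edge $12$. We take $h=1/d$ sufficiently small in terms of $R$. In this section, constants in $O(\cdot)$ may depend on $R$ but not on $h$. Terms written $o(\cdot)$ refer to late epochs with everything else fixed.

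The labels are $\{0,+,-\}$. The true label is always $0$, and it has score zero. We describe the four weights $w^{(1)},\dots,w^{(4)}$ through

$$u=w^{(1)},\quad v=\tfrac23h-\tfrac43\sqrt h\,w^{(2)},\quad g=\sqrt h\,w^{(3)},\quad z=h-\sqrt{8h}\,w^{(4)} .$$

Example 1 has scores

$$\begin{aligned}\theta_1(\pm)&=2v-\tfrac h3+g\pm su, &\qquad \theta_3(\pm)&=z,\\ \theta_2(\pm)&=v+\tfrac h3-g\mp su, & \theta_{12}(y_1,y_2)&=-\tfrac u4\,\mathbf 1[y_1\ne y_2],\end{aligned}$$

where subscripts now denote regions. In example 2 the edge scores vanish, and the wrong labels of nodes $3,\dots,d$ have score $h-u/(2(d-2))$. All remaining wrong labels have score $h$. At $w=0$ these scores equal the normalized Hamming loss, as required.

The graph is a forest, so the LP is tight. Near the point $(u,v,g,z)=(\frac14,0,0,0)$ we have

$$F(w)=\tfrac12\|w\|^2-\tfrac u4+\tfrac32v_++\tfrac12z_++\text{const}.$$

Choosing slope $\frac14$ for both positive parts gives a zero subgradient, so this point is $w^*$. Strong convexity gives $F(w)-F(w^*)\ge\frac12\|w-w^*\|^2$. The fourth weight decouples from the others, which also gives $F(w)-F(w^*)\ge|z|/8$.

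Assume from now on that $\mathbb E\,\mathrm{Err}_k=o(k^{-b})$. The values at the start of epoch $k$ then satisfy

$$\mathbb E|v_k|+\mathbb E|g_k|=o(k^{-b/2}),\qquad \mathbb E|z_k|=o(k^{-b}). \tag{2}$$

Every loss gradient has norm at most $\frac12$. Hence the projection never acts, and after $t$ steps $w$ is minus the average of the first $t$ loss gradients. In particular $|u|\le\frac12$. Also $v,g,z$ are $O(h)$ and change by $O(h/k)$ per step in epoch $k$.

Let $\pi_{i,k}$ be the belief mass on wrong labels at node $i$ of example 1 in epoch $k$. Put $\bar\pi_k=(2\pi_{1,k}+\pi_{2,k})/3$, $Z_k=\pi_{1,k}-\pi_{2,k}$ and $Y_k=(k-1)v_k$. Averaging the gradients gives

$$Y_{k+1}=\frac{2h}3\sum_{j\le k}(1-4\bar\pi_j),\qquad kg_{k+1}=-\frac h2\sum_{j\le k}Z_j,\qquad kz_{k+1}=h\sum_{j\le k}(1-4\pi_{3,j}). \tag{3}$$

Write $\langle X\rangle_k=\frac1k\sum_{k<j\le2k}\mathbb EX_j$. Since $\pi_1=\bar\pi+Z/3$, Eqs. 2 and 3 imply

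$$\mathbb E|Y_k|=o(k),\qquad\langle\bar\pi\rangle_k\to\tfrac14,\qquad\langle\pi_1\rangle_k\to\tfrac14. \tag{4}$$

### 3.2. The inverse temperature must grow

Let $\sigma$ be the logistic function. For finite $K_j$ we have $\pi_{3,j}=\sigma(K_jz+\log2)$, with $z=z_j+O(1/j)$. Suppose that $K_k\le Bk^b$ along a subsequence. Along it, monotonicity and Eq. 2 give

$$\frac1k\sum_{j\le k}\mathbb E\big|\pi_{3,j}-\tfrac23\big|\le Bk^{b-1}\sum_{j\le k}o(j^{-b})\to0 .$$

But Eqs. 2 and 3 force the average of $\mathbb E\pi_{3,j}$ to tend to $\frac14$. This contradiction proves that $K_k/k^b\to\infty$.

### 3.3. The message lag

Let $\xi_k=1$ if example 2 comes first in epoch $k$, and $\xi_k=0$ otherwise. Call epoch $k$ a *switch* if $\xi_k\ne\xi_{k-1}$. Given the past, this has probability $\frac12$.

Let $\Delta u_k$ and $\Delta g_k$ be the changes in $u$ and $g$ from visit $k-1$ to visit $k$ of example 1. Call an error *negligible* if it decays faster than every power of $k$, uniformly over the orders.

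**Lemma 3.** After the sweeps of visit $k$, the reparameterized scores of the labels $\pm$, relative to label $0$, are

$$v+2\eta_k\pm2\lambda_k\ \text{ at node 1},\qquad v-\eta_k\mp\lambda_k\ \text{ at node 2}, \tag{5}$$

where

$$\lambda_k=\rho(\lambda_{k-1}+s\Delta u_k),\qquad\eta_k=\rho(\eta_{k-1}+\Delta g_k). \tag{6}$$

Both equations hold up to negligible errors. For large $k$ we have $\eta_k=O(h/k)$ and $|\lambda_k|\le1.01\kappa/k$. At switches we also have $|\lambda_k|\ge0.74\kappa/k$.

*Proof.* The wrong labels of nodes $3,\dots,d$ in example 2 have score at least $h/2$. Since $K_k\to\infty$, the negative loss gradient of example 2 in $u$ tends to $\frac12$. That of example 1 is at least $-2s$. Hence $u\ge\frac14-s-o(1)$, and the coupling $u/4$ is eventually at least $\frac1{20}$.

Write the reparameterized edge score as $\theta_{12}+\alpha(y_1)+\beta(y_2)$. A sweep performs

$$\alpha\leftarrow\tfrac12(\theta_1-\psi(\beta)),\qquad\beta\leftarrow\tfrac12(\theta_2-\psi(\alpha)),$$

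where $\psi(\beta)(y)$ is the soft-max over $y'$ of $\theta_{12}(y,y')+\beta(y')$. The entries of $\psi(\beta)-\psi(0)$ lie between $\min\beta$ and $\max\beta$, and $\psi(0)$ is constant. Thus $\psi$ does not increase the range of a vector. By induction, $\alpha$ and $\beta$ have range at most $s+O(h)\le\frac1{100}$.

It follows that $\psi(\alpha)-\alpha$, $\psi(\beta)-\beta$ and the edge belief in $y_1\ne y_2$ are all negligible. Up to negligible errors, a sweep therefore divides $\beta-\beta^\circ$ by four, where $\beta^\circ=(2\theta_2-\theta_1)/3$. It leaves the node scores

$$\tfrac13(\theta_1+\theta_2)+2(\beta-\beta^\circ)\qquad\text{and}\qquad\tfrac13(\theta_1+\theta_2)-(\beta-\beta^\circ).$$

Here $\beta^\circ(\pm)=\frac h3-g\mp su$. Writing the entries of $\beta-\beta^\circ$ relative to label $0$ as $\eta_k\pm\lambda_k$ gives Eqs. 5 and 6. The bound on $\eta_k$ follows from $\Delta g_k=O(h/k)$.

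The gradient of example 1 in $u$ is now at most $2s+o(1)$ in absolute value, so $|u-\frac14|\le s+o(1)$. After multiplication by $t$, a step on example 2 changes $u$ by $\frac14$, with error at most $s+o(1)$. A step on example 1 changes it by $-\frac14$, with error at most $3s+o(1)$.

Between the two visits there is one step on example 1, and there are $1+\xi_k-\xi_{k-1}$ steps on example 2. Hence $|8k\Delta u_k-(\xi_k-\xi_{k-1})|\le20s+o(1)$. Unrolling Eq. 6 gives, for large $k$,

$$\Big|\frac{k\lambda_k}\kappa-\xi_k+(1-\rho)\sum_{i=0}^{k-2}\rho^i\xi_{k-1-i}\Big|\le0.01 .$$

Both bounds on $\lambda_k$ follow, because $\rho\le\frac14$. ∎

### 3.4. The inverse temperature is at most linear

We show that $K_k\le2Mk$ for all large $k$. Otherwise there are arbitrarily large $k$ with $K_j\ge Mj$ for all $j\in(k,2k]$. Consider such a window.

Let $\varphi$ equal $1$ below $-1.3\kappa$, equal $0$ above $-1.2\kappa$, and be linear in between. Put $\varphi_j=\varphi(Y_j)$, which is determined before epoch $j$. At visit $j$ we have $v=Y_j/j+O(h/j)$. For small $h$, Lemma 3 gives two facts.

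- If $\varphi_j>0$, both wrong labels at node 2 have score at most $-0.1\kappa/j$. So $\pi_{2,j}\le2e^{-6}<0.005$.
- If $\varphi_j<1$ and $j$ is a switch, some wrong label at node 1 has score at least $0.1\kappa/j$. So $\pi_{1,j}\ge0.99$.

Let $\Psi(y)=\int_0^y\varphi$. By Eq. 3,

$$\Psi(Y_{j+1})-\Psi(Y_j)=\tfrac{2h}3\,\varphi_j(1-4\bar\pi_j)+O(h^2).$$

Sum over the window and use $\mathbb E|\Psi(Y_j)|\le\mathbb E|Y_j|=o(j)$. This gives $\langle\varphi\bar\pi\rangle_k=\frac14\langle\varphi\rangle_k+O(h)+o(1)$. Since $\pi_1=(3\bar\pi-\pi_2)/2$, the first fact yields

$$\langle\varphi\pi_1\rangle_k\ge\tfrac38\langle\varphi\rangle_k-0.01 .$$

The second fact yields $\langle(1-\varphi)\pi_1\rangle_k\ge0.49\,\langle1-\varphi\rangle_k$. Adding the two gives $\langle\pi_1\rangle_k\ge\frac38-0.01$, which contradicts Eq. 4.

### 3.5. The lag causes a drift

We now know that $K_j\le2Mj$ eventually. Thus $K_j|\lambda_j|\le122$ and $K_j|\eta_j|=O(h)$. Setting $\eta_j=0$ in Eq. 5 would turn $Z_j$ into

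$$Z_j^\circ=\sigma\big(K_jv+\log(2\cosh2K_j\lambda_j)\big)-\sigma\big(K_jv+\log(2\cosh K_j\lambda_j)\big). \tag{7}$$

This quantity is nonnegative, whatever the sign of $\lambda_j$. We bound its sum from above and from below.

**Upper bound on the sum.** The weight update and Eq. 2 give $j\,\mathbb E|\Delta g_j|\le O(h)\,\mathbb E|Z_{j-1}|+o(j^{-b/2})$. Also $|Z_j-Z_j^\circ|\le K_j|\eta_j|$, up to a negligible error. Unroll Eq. 6 and use $\rho^ij/(j-i)=O(2^{-i})$ to get

$$\mathbb E|Z_j-Z_j^\circ|\le O(h)\sum_{i=0}^{j-2}2^{-i}\,\mathbb E|Z_{j-1-i}|+o(j^{-b/2}).$$

Sum over $j\le k$ and substitute $|Z|\le Z^\circ+|Z-Z^\circ|$. For small $h$ we obtain

$$\sum_{j\le k}\mathbb E|Z_j-Z_j^\circ|\le\frac12\sum_{j\le k}\mathbb EZ_j^\circ+o(k^{1-b/2}).$$

Eqs. 2 and 3 give $\sum_{j\le k}\mathbb EZ_j=o(k^{1-b/2})$. The same bound therefore holds for $Z^\circ$, and

$$\langle Z^\circ\rangle_k=o(k^{-b/2}). \tag{8}$$

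**Lower bound on the sum.** We first show that the beliefs are often unsaturated. By Eq. 5 there is an absolute constant $L$ such that $K_jv_j\ge L-1$ implies $\bar\pi_j\ge0.99$, and $K_jv_j\le-L$ implies $\bar\pi_j\le0.01$.

Put $\tau_j=L(j-1)/K_j$ and $X_j=(Y_j-\tau_j)_+$. If $Y_j\ge\tau_j-h$, then $K_jv_j\ge L-1$ because $h$ is small, and Eq. 3 gives $Y_{j+1}\le Y_j-h$. Otherwise $Y_{j+1}\le\tau_j$. In both cases

$$X_{j+1}\le(X_j-h)_++Lj\,(1/K_j-1/K_{j+1}).$$

Hence the number of $j\in(k,2k]$ with $X_j\ge h$ is at most $(X_{k+1}+2Lk/K_k)/h$. Its expectation is $o(k)$. All other $j$ in the window have $K_jv_j\le L+1$.

Since $\langle\bar\pi\rangle_k\to\frac14$, the expected fraction of $j$ with $K_jv_j>-L$ is at least $0.24-o(1)$. So in expectation at least $k/5$ epochs in the window have $|K_jv_j|\le L+1$. This condition is determined before epoch $j$, so in expectation at least $k/10$ of these epochs are switches.

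At such a switch, both arguments of $\sigma$ in Eq. 7 are bounded. Their difference is at least a constant times $(K_j\lambda_j)^2$, and $K_j|\lambda_j|\ge0.37\kappa K_k/k$. Therefore

$$\langle Z^\circ\rangle_k\ge c\,(K_k/k)^2$$

for some $c>0$. Comparing with Eq. 8 gives $K_k=o(k^{1-b/4})$, which completes the proof of Theorem 1. ∎

## 4. Previous Approaches

The convergence argument of Meshi et al. (2010) concerns a fixed order of examples, with either a fixed soft-max objective or binary labels. Hazan et al. (2012) prove asymptotic convergence at fixed temperature for a batch method that blends learning and inference. For fixed weights, Meshi et al. (2012) and Lee et al. (2020) give rates for smoothed message passing. Our estimate of the progress made by one sweep follows that line of work. None of these results gives a rate for the interleaved stochastic method on Eq. 1.

Other algorithms also avoid complete LP solves. Meshi et al. (2015) apply Frank–Wolfe to softened agreement constraints. Yen et al. (2016) obtain linear convergence, with instance-dependent constants, from an augmented Lagrangian method. Theorem 1 is thus a limit on DLPW and not on the training problem.

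The closest result in spirit is the analysis of annealed Sinkhorn iterations by Chizat (2024), where smoothing error is balanced against a lag caused by the changing temperature. In our example the lag comes from the order of the data, and it acts at second order. Drift produced by zero-mean fluctuations is familiar from Brownian ratchets (Reimann, 2002).

In the appendix, subtracting the linear response to the noise adapts the corrector method of stochastic approximation (Kushner and Yin, 2003). The sign argument in Lemma 4 follows an idea of Stewart (1989).

## 5. Discussion

Under random reshuffling, DLPW with a fixed number of sweeps has optimal anytime exponent $4/5$. More sweeps do not change the exponent. Knowing the horizon does, because the two sources of error act on different time scales. Drift builds up over the whole run, while smoothing error can be removed in a short final phase.

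The lower bound concerns the last iterate, steps of size $1/t$ and predetermined monotone schedules. It does not cover a fixed order of examples, where the fluctuations we exploit are absent. Neither theorem covers sampling with replacement. The constants in Theorem 2 involve LP condition numbers and may be very large, and their dependence on the graph remains open.

## A. Convergence Proof

We prove Theorem 2. Notation introduced here is independent of Section 3. Rescaling $w$ and $\Phi$ lets us assume $C=1$. The symbols $\lesssim$, $O(\cdot)$ and $c>0$ involve constants that do not depend on $k$ or on the orders. Until Section A.6 we take $K_k=k^a$.

Put $\varepsilon_k=K_k/k$ and $e_k=w_k-w^*$. The weights stay bounded, so each step in epoch $k$ has length $O(1/k)$.

### A.1. Preliminaries

Stack all examples into one vector, so that $\theta(w)=\theta(0)+\Phi w$ and $\vartheta(w,\delta)=\theta(w)+A^\top\delta$. The function $G$, the entropy $\mathrm{Ent}$ and the divergence $\mathrm{KL}$ are summed over all regions of all examples. Let

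$$\tilde G(x)=\min_\delta G(x+A^\top\delta)=\max_{\mu\in\mathcal M_L}\big[\mu\cdot x+\mathrm{Ent}(\mu)\big].$$

The minimum is attained because the uniform beliefs are feasible and positive. Both $G$ and $\tilde G$ are convex and $1$-smooth. The gradient $\tilde\mu(x)$ of $\tilde G$ is the belief vector at the optimal messages.

**Lemma 4.** Fix a matrix $B$. If $\mu,\mu'$ are positive vectors and $y=\log\mu-\log\mu'$ lies in the row space of $B$, then $\|\mu-\mu'\|\le c_B\|B(\mu-\mu')\|$, where $c_B$ depends only on $B$.

*Proof.* The vector $\mu-\mu'$ has the same sign pattern as $y$. Every nonzero vector in the closure of that sign pattern has positive inner product with $y$, so it is not in $\ker B$. Compactness of the unit sphere gives the bound on each such closed cone, and there are finitely many cones. ∎

Taking $B$ to contain $A$ and the normalization constraints gives

$$\|\mu(x)-\tilde\mu(x)\|\lesssim\|A\mu(x)\|. \tag{9}$$

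Consider the LP that maximizes $\mu\cdot\theta(0)$ over $\mu\in\mathcal M_L$ subject to $\Phi^\top\mu=-nw^*$. By optimality of $w^*$, some feasible point of this LP maximizes $\mu\cdot\theta(w^*)$ over all of $\mathcal M_L$. Hence every optimal point does.

Let $\nu$ be the optimal point of largest entropy. Its support $S$ contains the support of every optimal point. Up to a constant, the dual objective of the LP is

$$H(w,\delta)=\sum_r\max\vartheta_r(w,\delta)-\nu\cdot\vartheta(w,\delta)\ \ge0 .$$

Its zero set $\mathcal Z$ contains a point $z^*=(w^*,\delta^*)$. Expanding Eq. 1 and using weak duality gives

$$F(w)-F(w^*)\le\tfrac12\|w-w^*\|^2+H(w,\delta)/n. \tag{10}$$

We use three standard facts.

1. By the error bound of Hoffman (1952), $\operatorname{dist}(z,\mathcal Z)\lesssim H(z)$ for all $z=(w,\delta)$.
2. Every solvable LP has a strictly complementary optimal pair (Goldman and Tucker, 1956). So at some $z^\circ\in\mathcal Z$ the regional maximizers are exactly the states in $S$.
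3. Every feasible point supported on $S$ is optimal. The Lagrange conditions for maximum entropy therefore give $z'=(w',\delta')$ with $\log\nu=\Phi w'+A^\top\delta'$ on $S$, up to a constant in each region.

Let $\tilde\mu_k=\tilde\mu(K_k\theta(w_k))$, let $\pi_k$ be its total mass outside $S$, and let $g_k=\Phi^\top(\tilde\mu_k-\nu)/n$. The vector $\vartheta(z^*)$ is regionwise constant on $S$. Together with fact 3, this shows that on $S$ the vector $\log\tilde\mu_k-\log\nu$ lies in the row space of the LP's equality constraints restricted to $S$. Lemma 4 gives

$$\|\tilde\mu_k-\nu\|\lesssim\|g_k\|+\pi_k. \tag{11}$$

### A.2. Removing the first-order fluctuations

In epoch $k$, each example is visited at weights $w_k+O(1/k)$. Updates of different examples commute. The sweeps of the epoch can therefore be viewed as one fixed sequence of node updates applied to

$$x=K_k\vartheta(w_k,\delta)+p_k,\qquad\|p_k\|\lesssim\varepsilon_k .$$

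Let $J$ be block diagonal with blocks $\operatorname{diag}(\nu_r)-\nu_r\nu_r^\top$. This is the formula for the Hessian of $G$, evaluated at beliefs $\nu$. Define the linearized update

$$P_i=I-A_i^\top(A_iJA_i^\top)^+A_iJ,$$

which satisfies $A_iJP_i=0$. Let $P$ be the product of these maps over an epoch.

We have $J^{1/2}P_i=Q_iJ^{1/2}$, where $Q_i$ is the orthogonal projection onto $\ker(A_iJ^{1/2})$. In finite dimension, the powers of a product of orthogonal projections converge geometrically to the projection onto the intersection of their ranges. Hence $AJP^j\to0$ geometrically. Since $P$ fixes $\ker(AJ)$ pointwise, $\|(P-I)q\|\lesssim\|AJq\|$. Thus $P^j$ converges geometrically to a limit $P_\infty$ with $AJP_\infty=0$.

We now maintain an auxiliary vector $q$, initially zero, and put $p_0=0$. At the start of epoch $k$, add $p_k-p_{k-1}$ to $q$. Whenever node $i$ is updated, apply $P_i$ to $q$. At the end of epoch $k$,

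$$q=P_\infty p_k+s_k-s_{k-1},\qquad s_k=\sum_{j=0}^{k-1}(P^{j+1}-P_\infty)p_{k-j}. \tag{12}$$

Any nondecreasing schedule has $\varepsilon_{k-j}\le(j+1)\varepsilon_k$. So $s_k$ and all values of $q$ during epoch $k$ are $O(\varepsilon_k)$.

Also, $q-p_k\in\operatorname{range}(A^\top)$ throughout the epoch. The corrected vector $\hat x=x-q$ therefore has the form $K_k\vartheta(w_k,\hat\delta)$. Each node update moves it within that node's block.

### A.3. A first convergence estimate

With $\hat x$ taken at the start of epoch $k$, define

$$\Gamma_k=G(\hat x)-\tilde G(\hat x),\qquad V_k=\tilde G(\hat x)-\nu\cdot\hat x-\mathrm{Ent}(\nu).$$

Both are nonnegative, and

$$W_k:=\Gamma_k+V_k=\mathrm{KL}(\nu\,\|\,\mu(\hat x))=K_kH(w_k,\hat\delta)+O(1).$$

Let $r_k$ be the largest value of $\|A\mu(\hat x)\|$ during the epoch. The *block gap* of node $i$ is the decrease of $G(\hat x)$ that an exact update at $i$ would achieve. Let $\beta_k$ be the largest block gap left at a node just after its update.

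The block gap is at most $\mathrm{KL}(\mu'\|\mu(\hat x))$ for every belief vector $\mu'$ with $A_i\mu'=0$. Equality holds for the beliefs of the exact update. Taking $\mu'=\mu(\hat x+q)$ shows that $\beta_k\lesssim\varepsilon_k^2$.

By Pinsker's inequality, the beliefs before and after an update are each within $O(\sqrt{\text{gap}})$ of one point of $\ker A_i$. Chaining these bounds shows that $r_k^2$ is at most a constant times the sum of all gaps before and after updates. The sweeps thus reduce $G(\hat x)$ by at least $cr_k^2-O(\beta_k)$.

Put $D_k=k\|w_{k+1}-w_k\|=O(1)$. By smoothness and Eq. 9, changing the weights raises $\Gamma$ by $O(r_k\varepsilon_kD_k+\varepsilon_k^2D_k^2)$.

For $\tau\ge1$, the entropy formulas show that $G(\tau x)/\tau-G(x)$ and $\tilde G(\tau x)/\tau-\tilde G(x)$ are $O(\tau-1)$. We apply this with $\tau=K_{k+1}/K_k=1+O(1/k)$. Leaving $q-p_k$ unscaled costs a further $O(\varepsilon_k/k)$. Altogether,

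$$\frac{K_k}{K_{k+1}}\Gamma_{k+1}\le\Gamma_k-cr_k^2+O\big(\beta_k+\varepsilon_k^2D_k^2+1/k\big). \tag{13}$$

Dividing by $K_k$ and summing shows that $\sum_k r_k^2/K_k=O(1)$. Hence $\sum_{j\le k}r_j\lesssim\sqrt{kK_k}=o(k)$.

By Eq. 9, the beliefs used in the weight steps are $\tilde\mu_k+O(r_k+\varepsilon_k)$. The smoothed objective $\frac12\|w\|^2+\tilde G(K_k\theta(w))/(nK_k)$ is $1$-strongly convex, lies within $O(1/K_k)$ of $F$, and has gradient $e_k+g_k$ at $w_k$. Therefore $(e_k+g_k)\cdot e_k\ge\frac12\|e_k\|^2-O(1/K_k)$.

Projection does not increase the distance to $w^*$. Expanding the squared distance over the epoch gives

$$k\|e_{k+1}\|^2\le(k-1)\|e_k\|^2+O(r_k+\varepsilon_k+1/K_k).$$

So $e_k\to0$, uniformly over the orders. The projection is eventually inactive, and from then on

$$k(w_k-w_{k+1})=e_k+g_k+O(r_k+\varepsilon_k). \tag{14}$$

### A.4. The potential stays bounded

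As a function of $w$, $V$ is $O(K_k^2)$-smooth with gradient $nK_kg_k$. For large $k$, Eq. 14 gives

$$\frac{K_k}{K_{k+1}}V_{k+1}\le V_k-c\varepsilon_k\|g_k\|^2+O\big(\varepsilon_k(\|e_k\|^2+r_k^2+\varepsilon_k^2)+1/k\big). \tag{15}$$

As a function of $(w,\hat\delta)$, $W$ is convex and is $O(1)$ on $\mathcal Z$. Its gradient at the current point has norm $O(K_k(\|g_k\|+r_k))$. By fact 1, that point is within $O((W_k+1)/K_k)$ of $\mathcal Z$. Hence there is a constant $\bar W$ such that $W_k\ge\bar W$ implies $\|g_k\|+r_k\ge c$.

Add Eqs. 13 and 15. Once $\|e_k\|$, $\varepsilon_k$ and $1/K_k$ are small enough,

$$W_k\ge\bar W\quad\Longrightarrow\quad\frac{W_{k+1}}{K_{k+1}}\le\frac{W_k}{K_k}-\frac ck. \tag{16}$$

The harmonic series diverges, so $W_k$ falls below $\bar W$, at a time bounded uniformly over the orders. From below $\bar W$ it can rise by only $o(1)$ in one epoch. Within $[\bar W,\bar W+1]$ it decreases, because $\varepsilon_k\gg1/k$. Thus $W_k=O(1)$, and Eq. 10 gives

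$$\mathrm{Err}_k\lesssim\|e_k\|^2+1/K_k. \tag{17}$$

During an epoch, $\mathrm{KL}(\nu\|\mu(\hat x))$ exceeds $W_k$ by at most $O(\beta_k)$. Also $\mathrm{KL}(\nu\|\tilde\mu_k)=V_k$. So the entries of $\mu(\hat x)$, $\mu(x)$ and $\tilde\mu_k$ on $S$ are bounded away from zero.

### A.5. The second-order estimate

Put $\omega_k=\|g_k\|^2+\pi_k+r_k+\varepsilon_k^2$. By Eqs. 9 and 11, throughout epoch $k$ the vector $\mu(\hat x)$ is within $O(\sqrt{\omega_k})$ of $\nu$, and its mass outside $S$ is $O(\omega_k)$. The Hessian of $G$ is a polynomial in the beliefs, so

$$\mu(x)=\mu(\hat x)+Jq+O(\varepsilon_k\sqrt{\omega_k}). \tag{18}$$

Just after an update at node $i$, take $\mu'=\mu(x)-Jq$. Then $A_i\mu'=0$. The vector $Jq$ is small, is supported on $S$, and sums to zero in each region. So $\mu'$ is a belief vector for large $k$.

On $S$, the vector $\mu'$ differs from $\mu(\hat x)$ by $O(\varepsilon_k\sqrt{\omega_k})$. Outside $S$ it differs by a factor $1+O(\varepsilon_k)$ in each entry. Bounding KL by the $\chi^2$ divergence gives

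$$\beta_k\lesssim\varepsilon_k^2\omega_k .$$

Let all sums below run from a large fixed $k_0$ to $N$, and put $B_N=\log N+\sum\varepsilon_k^4$. Since $W_k$ is bounded, the factors $K_k/K_{k+1}$ cost only $O(1/k)$. Sum Eq. 13, bound $D_k$ by Eq. 14, and absorb $\varepsilon_k^2r_k$ using Young's inequality:

$$\sum r_k^2\lesssim B_N+\sum\varepsilon_k^2\big(\|g_k\|^2+\pi_k+\|e_k\|^2\big).$$

Next multiply Eq. 15 by the decreasing sequence $\varepsilon_k$ and sum by parts:

$$\sum\varepsilon_k^2\|g_k\|^2\lesssim B_N+\sum\varepsilon_k^2\big(\|e_k\|^2+r_k^2\big).$$

For large $k_0$ these two bounds combine to give

$$\sum\big(r_k^2+\varepsilon_k^2\omega_k\big)\lesssim B_N+\sum\varepsilon_k^2\big(\pi_k+\|e_k\|^2\big). \tag{19}$$

To control $\pi_k$, we compare the weights with a point slightly displaced from $w^*$. Let $\gamma_k=\Lambda(\varepsilon_k^2+\log k/K_k)$ for a large constant $\Lambda$, and enlarge $k_0$ so that $\gamma_k\le1$. Until $\Lambda$ is fixed, hidden constants do not depend on it. Let $v_k$ be the weight part of

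$$z_k=z^*+\gamma_k(z^\circ-z^*)+z'/K_k .$$

By facts 2 and 3, after subtracting regional constants, $y=K_k\vartheta(z_k)$ equals $\log\nu$ on $S$ and is at most $-c\gamma_kK_k+O(1)$ elsewhere.

Put $d_k=w_k-v_k$. The vectors $K_k\Phi d_k$ and $\log\tilde\mu_k-y$ differ only by regional constants and an element of $\operatorname{range}(A^\top)$. This has two consequences. First,

$$nK_k\,g_k\cdot d_k=(\tilde\mu_k-\nu)\cdot(\log\tilde\mu_k-y)\ge c\gamma_kK_k\pi_k-O(1/k). \tag{20}$$

Here the terms in $S$ are nonnegative. For the others we used $\mu\log\mu\ge-\mu\log k-1/k$ and $\gamma_kK_k\ge\Lambda\log k$.

Second, $JP_\infty p_k$ lies in $\ker A$, sums to zero in each region, and is supported on $S$, where $\log\tilde\mu_k-y$ is bounded. Therefore

$$(JP_\infty p_k)\cdot\Phi d_k=O(\varepsilon_k/K_k)=O(1/k). \tag{21}$$

We have $\|d_k-e_k\|\lesssim\gamma_k$ and $\|v_{k+1}-v_k\|\lesssim\gamma_k/k$. With $\bar s_k=\Phi^\top Js_k/n$, Eqs. 9, 12 and 18 refine Eq. 14 to

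$$k(d_k-d_{k+1})=d_k+g_k+\tfrac1n\Phi^\top JP_\infty p_k+\bar s_k-\bar s_{k-1}+O\big(r_k+\varepsilon_k\sqrt{\omega_k}+\gamma_k\big).$$

Expand $\|d_{k+1}\|^2$, and apply Eqs. 20 and 21 and Young's inequality:

$$\begin{aligned}&k\|d_{k+1}\|^2-(k-1)\|d_k\|^2+\tfrac12\|d_k\|^2+c\gamma_k\pi_k\\&\qquad\le-2(\bar s_k-\bar s_{k-1})\cdot d_k+O\big(r_k^2+\varepsilon_k^2\omega_k+\gamma_k^2+1/k\big).\end{aligned}$$

The first term on the right sums to $O(\log N)$ by parts, since $\|d_{k+1}-d_k\|\lesssim1/k$. Eq. 19 now yields

$$N\|d_{N+1}\|^2+\sum\|d_k\|^2+\sum\gamma_k\pi_k\lesssim B_N+\sum\gamma_k^2+\sum\varepsilon_k^2\big(\pi_k+\|d_k\|^2\big).$$

Choose $\Lambda$ large enough to absorb the terms in $\pi_k$, and then $k_0$ large enough to absorb those in $\|d_k\|^2$. We conclude that

$$\|e_N\|^2\lesssim\frac1N\Big(\log N+\sum_{k\le N}\Big(\varepsilon_k^4+\frac{\log^2k}{K_k^2}\Big)\Big). \tag{22}$$

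For $K_k=k^a$, Eqs. 17 and 22 prove part (a).

### A.6. A known horizon

Let $N_0=N-\lceil\sqrt N\rceil$, with $N$ large. Up to the start of epoch $N_0$ the run coincides with the case $a=3/4$. At that point Eq. 22 gives $\|e_{N_0}\|^2\lesssim\log N/N$, and Section A.4 gives $H\lesssim N^{-3/4}$. The weights move by only $O(N^{-1/2})$ afterwards. So $\|e_k\|^2\lesssim\log N/N$ throughout the final phase, and the projection stays inactive.

The schedule is nondecreasing, so Section A.2 still applies. In the final phase $K=N/\log N$ is constant, and $\varepsilon_k$ and $1/K$ are small. Hence Eqs. 13–16 hold there. Initially $W_k/K\lesssim N^{-3/4}$, and this quantity falls by at least $c/N$ per epoch while $W_k\ge\bar W$. After $O(N^{1/4})$ epochs $W_k$ is below $\bar W$, and it then stays below $\bar W+1$. Eq. 10 gives $\mathrm{Err}_N\lesssim\log N/N$, which is part (b). ∎
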